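# Mix and Match Revisited: A Logarithmic-Potential Approach to the Simple Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the simple regret guarantee of Faw, Sen, Shanmugam, Caramanis and Shakkottai for Mix&Match, a tree search over mixtures of training distributions. Most of its proof is spent on a concentration bound for unprojected stochastic gradient descent (SGD) whose gradients are bounded only at the optimum. We obtain a stronger concentration bound from one application of Azuma's inequality, made to the logarithm of a rescaled and shifted squared error. This gives a short, self-contained proof of the regret guarantee, with the original step sizes and search parameters.

## 1 Introduction

A learner with several training datasets has to decide in what proportions to sample them. Mix&Match [1] searches for these proportions on a binary tree. Each node trains a model by SGD, starting from its parent's model, and is scored on validation data. The main theorem of [1] bounds the simple regret of the returned mixture in terms of the total SGD budget.

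The difficulty is to show that every node is trained accurately with high probability. The gradient noise grows with the distance to the optimum, and that distance in turn depends on the noise. Faw et al. break this circle with nine lemmas and two corollaries. They use a worst-case diameter, nested good events, an Azuma inequality conditioned on those events, and a repeatedly refined variance bound.

This paper makes three contributions.

**(i) SGD concentration in one step:** Noise that scales with the error causes bounded *relative* changes in a suitably shifted error. Azuma's inequality therefore applies directly to the logarithm (Theorem 2). The proof has no truncation, stopping time, bootstrapping or union bound over iterations. It gives the rate $1/T$ in place of $1/T^{1-\varepsilon}$, with no diameter term.

**(ii) Stability from first-order conditions:** We compare the optimal models of two mixtures through their gradients (Theorem 1). This replaces the coupling of two SGD runs in [1].

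**(iii) The regret theorem:** These two estimates and the usual optimism argument prove the main theorem (Theorem 3). The failure probability improves from $\Lambda^{-3}$ to $\Lambda^{-6}$, and smaller per-node budgets are allowed.

The whole proof is in Appendices A–C, and the only result it quotes is Azuma's inequality. Appendix D compares our constants with those of [1], one of which needs a correction.

## 2 Related Work

High-probability bounds for strongly convex SGD with uniformly bounded gradients appear in [2, 3]. Nguyen et al. [4] control the gradient only at the optimum and obtain bounds in expectation.

For noise that grows with the iterate, Chen, Maguluri and Zubeldia [5] repeatedly improve a worst-case bound. General frameworks use stopping times [6] or join estimates over short time intervals [7]. The closest work, and the simplest earlier treatment of such noise that we know, is Chandak's [8]. It introduces averaged noise, auxiliary iterates and three families of good events. It then splits according to the first failure, truncates the noise, and sums Azuma bounds over times and coordinates. The results of [5, 8] cover arbitrary norms and all times at once, which we neither need nor claim. Zhu, Heath and Mitra [9] give a short analysis of a different, batched algorithm, with a noise level that does not depend on the iterate.

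Our ingredients have precedents. Combining $\log(1+\|x\|^2)$ with an exponential martingale inequality is a classical way to bound the growth of stochastic differential equations [10, Chapter 2]. Our argument is a discrete, finite-horizon version of that idea, with the shift tuned to the horizon and the confidence level. De Sa et al. [11] use a logarithmic supermartingale for SGD under a uniform second-moment bound. Weighting the error by time is standard [2].

The tree-search argument is that of Munos [12], as adapted in [13] and [1]. The partition estimate is Kearfott's [14], and Theorem 1 is a standard perturbation argument. We prove all three for completeness.

## 3 Problem Setting and Model

### 3.1 Data model

There are $K\ge2$ training distributions $p_1,\dots,p_K$. Let $\triangle\subset\mathbb R^K$ be the probability simplex. For any $\alpha\in\triangle$, the learner can draw fresh independent samples from $p^{(\alpha)}=\sum_i\alpha_ip_i$. Under the data assumptions of [1], the validation distribution is $p^{(\alpha^*)}$ for an unknown $\alpha^*\in\triangle$.

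### 3.2 Loss function model

A model $w\in\mathbb R^m$ has loss $f(w;z)$ on a sample $z$. Write
$$F^{(\alpha)}(w)=\mathbb E_{z\sim p^{(\alpha)}}f(w;z),\qquad w^*(\alpha)=\arg\min_w F^{(\alpha)}(w),\qquad F^{(te)}=F^{(\alpha^*)}.$$
Unmarked norms are Euclidean.

**Assumption 1.** Each $\nabla f(\cdot;z)$ is $\beta$-Lipschitz, and each $F^{(\alpha)}$ is $\mu$-strongly convex. We put $\kappa=\beta/\mu\ge1$.

**Assumption 2.** For each $\alpha$, we have $\|\nabla f(w^*(\alpha);z)\|^2\le\mathcal G(\alpha)$ almost surely under $p^{(\alpha)}$.

Let $\mathcal X$ be the convex hull of the points $w^*(\alpha)$. The parameters of [1] are
$$\sigma^2=\beta^2\operatorname{diam}(\mathcal X)^2+\sup_\alpha\mathcal G(\alpha)\in(0,\infty),$$
$$\nu_1=\frac{32K\sigma^2}{3\mu^2},\qquad \rho=\Big(\frac34\Big)^{1/(K-1)},\qquad \nu_2=L\sqrt{\nu_1},\qquad \rho_2=\sqrt\rho,$$
where $L$ is the following constant.

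**Assumption 3.** $F^{(te)}$ is $L$-Lipschitz on the set of points within distance $\sqrt{\nu_1}$ of $\mathcal X$.

These assumptions are weaker than those of [1], which also ask for convex sample losses and a global Lipschitz bound. Some localization is necessary, because no strongly convex function is Lipschitz on all of $\mathbb R^m$.

We abbreviate
$$r_h=\sqrt{\nu_1\rho^h},\qquad \varepsilon_h=Lr_h=\nu_2\rho_2^h.$$

## 4 Problem Formulation

A mixture is judged by $G(\alpha)=F^{(te)}(w^*(\alpha))$, whose minimum is $G^*=G(\alpha^*)$. The learner has a budget of $\Lambda\ge2$ SGD steps and may evaluate $F^{(te)}$ on the models it trains. If it returns $\alpha(\Lambda)$, its simple regret is
$$R(\Lambda)=G(\alpha(\Lambda))-G^*.$$

## 5 Algorithm

We recall Mix&Match from [1].

**The partition.** The root has height $0$ and cell $\triangle$. The two children of a cell are obtained by bisecting a longest edge. Each node $v$ carries a mixture $\alpha_v$ in its cell.

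**Expanding a node.** To expand a node $v$ of height $h$, we train each child on its own mixture for $\lambda(h)$ SGD steps, starting from the model $\hat w_v$. The last iterate becomes the child's model. The expansion costs $2\lambda(h)$. The step sizes are
$$\eta_t=\frac{2}{\mu(t+E)},\qquad E=4096\,\kappa^2\ell,\qquad \ell=\log\Lambda^8. \tag{1}$$

**Growing the tree.**

1. Expand the root.
2. While the total cost is at most $\Lambda$, expand a leaf $v$ that minimizes $b_v=F^{(te)}(\hat w_v)-2\varepsilon_{\mathrm{height}(v)}$.
3. Among the deepest nodes, return one with the least validation loss.

**Initialization.** Call a node $v$ of height $h$ *accurate* if $\|\hat w_v-w^*(\alpha_v)\|\le r_h$. We take the root to be accurate. This is implicit in [1], where it is the hypothesis of the budget corollary at $h=0$. Appendix B also shows how to handle other starting points.

## 6 Theoretical Results

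We state the results here and prove them in the appendices.

### 6.1 The optimal model is Lipschitz in the mixture

**Theorem 1.** For all $\alpha,\alpha'\in\triangle$,
$$\|w^*(\alpha)-w^*(\alpha')\|\le\frac\sigma\mu\|\alpha-\alpha'\|_1.$$

**Corollary 1.** If $\alpha$ and $\alpha'$ lie in the same cell of height $h$, then
$$\|w^*(\alpha)-w^*(\alpha')\|\le \tfrac12r_{h+1}\qquad\text{and}\qquad |G(\alpha)-G(\alpha')|\le\tfrac12\varepsilon_{h+1}.$$

### 6.2 A logarithmic potential controls the last SGD iterate

**Theorem 2.** Let Assumptions 1 and 2 hold. Fix $\alpha$ and $w_0$, and write $w^*=w^*(\alpha)$, $\mathcal G=\mathcal G(\alpha)$ and $d_0=\|w_0-w^*\|$. Let $w_{t+1}=w_t-\eta_t\nabla f(w_t;z_t)$, with independent $z_t\sim p^{(\alpha)}$ and step sizes (1). Then for each $T\ge1$, with probability at least $1-\Lambda^{-8}$,
$$\|w_T-w^*\|^2\le\frac32\Big(\frac{E}{T+E}\Big)^2d_0^2+\frac{128\,\mathcal G\ell}{\mu^2(T+E)}. \tag{2}$$

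#### 6.2.1 The resulting budget per node

Call $\lambda$ *sufficient* if, for every $h\ge0$ and every node $v$ of height $h+1$,
$$\lambda(h)+E\ \ge\ \max\Big\{4E,\ \frac{256\,\mathcal G(\alpha_v)\,\ell}{\mu^2r_h^2}\Big\}. \tag{3}$$
In particular, $\lceil 3E\rceil$ steps per node are enough until the noise term takes over. Appendix D shows that the budget rule of [1] implies (3).

**Corollary 2.** Let $\lambda$ be sufficient. Conditionally on the history before its training, a child of an accurate node is accurate with probability at least $1-\Lambda^{-8}$.

### 6.3 From accurate nodes to simple regret

Let $\mathcal N_h(\varepsilon)$ be the number of cells of height $h$ on which $\inf G\le G^*+\varepsilon$. Fix $C$ and $d\ge0$ such that
$$\mathcal N_h(3\varepsilon_h)\le C\rho_2^{-dh}\qquad\text{for all }h\ge0. \tag{4}$$
In [1], these are the near-optimality dimension $d(\nu_2,\rho_2)$ and its constant $C(\nu_2,\rho_2)$.

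**Theorem 3.** Let Assumptions 1–3 hold and let $\lambda$ be sufficient. Let $h'$ be the least $h\ge0$ with
$$\sum_{j=0}^{h}2C\lambda(j)\rho_2^{-dj}>\Lambda-2\lambda(h+1),$$
and put $h(\Lambda)=h'+1$. With probability at least $1-\Lambda^{-6}$, the final tree has height at least $h(\Lambda)$ and
$$R(\Lambda)\le4\nu_2\rho_2^{h(\Lambda)}.$$

The main theorem of [1] asserts the same height, with regret at most $4\nu_2\rho_2^{h(\Lambda)-1}$ and probability at least $1-\Lambda^{-3}$.

For an explicit rate, note that $\mathcal G(\alpha)\le\sigma^2$ makes $\lambda(h)=\lceil\max\{3E,\,24\ell\rho^{-h}/K\}\rceil$ sufficient. The definition of $h'$ then gives $\Lambda=O(\ell\rho_2^{-(d+2)h'})$. Hence, for fixed problem parameters,
$$R(\Lambda)=O\Big(\big(\log\Lambda/\Lambda\big)^{1/(d+2)}\Big).$$

## Appendix A. Dependence on the Mixture

**Proof of Theorem 1.** Put $w=w^*(\alpha)$ and $w'=w^*(\alpha')$, and let $e_1,\dots,e_K$ be the vertices of $\triangle$. Since $\nabla F^{(\alpha)}(w)=\nabla F^{(\alpha')}(w')=0$, strong convexity gives
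$$\mu\|w-w'\|\le\|\nabla F^{(\alpha)}(w')\|=\Big\|\sum_i(\alpha_i-\alpha_i')\nabla F^{(e_i)}(w')\Big\|.$$
By smoothness, $\|\nabla F^{(e_i)}(w')\|\le\beta\|w'-w^*(e_i)\|\le\sigma$ for each $i$. ∎

**Proof of Corollary 1.** We first show that $K-1$ successive bisections reduce the diameter $\delta$ of a cell to at most $\frac{\sqrt3}2\delta$ [14]. Call an edge *long* if it exceeds this length. If $c$ is the midpoint of a longest edge $ab$ of a descendant, and $x$ is any vertex of that descendant, then
$$\|x-c\|^2=\tfrac12\|x-a\|^2+\tfrac12\|x-b\|^2-\tfrac14\|a-b\|^2\le\tfrac34\|a-b\|^2.$$
So a long edge must join two of the $K$ original vertices. While a long edge exists, each bisection removes an original vertex from each half. Thus none exists after $K-1$ bisections.

The simplex has diameter $\sqrt2$, and $\lfloor\frac h{K-1}\rfloor\ge\frac{h+1}{K-1}-1$. Hence
$$\|\alpha-\alpha'\|_1\le\sqrt{2K}\Big(\frac{\sqrt3}2\Big)^{\lfloor h/(K-1)\rfloor}\le\sqrt{\frac{8K}3}\,\rho_2^{h+1}=\frac{\mu}{2\sigma}\,r_{h+1}.$$
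Now apply Theorem 1, and then Assumption 3. ∎

## Appendix B. High-Probability Bounds on SGD by Taking Logarithms

We use Azuma's inequality [15] in its supermartingale form. Suppose $\xi_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[\xi_t\mid\mathcal F_t]\le0$, and $|\xi_t|\le a_t$ for constants $a_t$. Then, with probability at least $1-e^{-\ell}$,
$$\sum_{t<T}\xi_t\le\Big(2\ell\sum_{t<T}a_t^2\Big)^{1/2}.$$

**Proof of Theorem 2.** We may assume $\mathcal G>0$, since the case $\mathcal G=0$ follows by letting $\mathcal G\downarrow0$. Let $\mathcal F_t$ be generated by $z_0,\dots,z_{t-1}$.

*Rescale.* Put $x_t=w_t-w^*$ and $y_t=(t+E-1)x_t$. The SGD update becomes
$$y_{t+1}=y_t+u_t,\qquad u_t=x_t-\tfrac2\mu\nabla f(w_t;z_t).$$
Strong convexity gives $\langle x_t,\nabla F^{(\alpha)}(w_t)\rangle\ge\mu\|x_t\|^2$. Smoothness and Assumption 2 give $\|\nabla f(w_t;z_t)\|\le\beta\|x_t\|+\sqrt{\mathcal G}$. Therefore
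$$\mathbb E[\langle y_t,u_t\rangle\mid\mathcal F_t]\le0,\qquad \|u_t\|\le\frac{3\kappa}{t+E-1}\|y_t\|+\frac{2\sqrt{\mathcal G}}{\mu}. \tag{5}$$

*Shift.* Let $A=256\,\mathcal G\ell T/\mu^2$ and $V_t=\|y_t\|^2+A$. By (5) and Cauchy–Schwarz,
$$\|u_t\|^2\le s_t^2V_t,\qquad\text{where}\qquad s_t^2=\frac{9\kappa^2}{(t+E-1)^2}+\frac1{64\ell T}.$$
The numbers $s_t>0$ are deterministic. Since $\kappa,\ell\ge1$,
$$S:=\sum_{t<T}s_t^2\le\frac{9\kappa^2}{E-2}+\frac1{64\ell}\le\Big(\frac9{4094}+\frac1{64}\Big)\frac1\ell\le\frac1{56\ell}.$$

*Take logarithms.* From $\log x\le x-1$,
$$\log\frac{V_{t+1}}{V_t}\le\frac{2\langle y_t,u_t\rangle+\|u_t\|^2}{V_t}\le\xi_t+s_t^2,\qquad\text{where}\qquad \xi_t=\frac{2\langle y_t,u_t\rangle}{V_t}.$$
By (5), $\mathbb E[\xi_t\mid\mathcal F_t]\le0$. Moreover $|\xi_t|\le2s_t$, however far the iterate is from $w^*$. Sum over $t<T$ and apply Azuma's inequality. With probability at least $1-e^{-\ell}=1-\Lambda^{-8}$,
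$$\log\frac{V_T}{V_0}\le\sqrt{8\ell S}+S\le\frac1{\sqrt7}+\frac1{56}<0.4<\log\frac32.$$

On this event, $\|y_T\|^2\le\frac32\|y_0\|^2+\frac12A$. Put $N=T+E$ and divide by $(N-1)^2$. Since $\frac{E-1}{N-1}\le\frac EN$ and $\frac{T}{(N-1)^2}\le\frac1N$, we obtain (2). ∎

**Proof of Corollary 2.** Let the parent have height $h$. Its accuracy and Corollary 1 show that the child's run starts with $d_0\le\frac32r_h$. By (3), the right side of (2) is at most
$$\Big(\frac32\cdot\frac1{16}\cdot\frac94+\frac12\Big)r_h^2\le\frac34r_h^2\le r_{h+1}^2.\qquad∎$$

If the root is not accurate, the same conclusion holds for its children provided that also $\lambda(0)\ge3Ed_0/r_0$. Indeed, the first term of (2) is then at most $r_0^2/6$.

## Appendix C. Completing the Proof: The Search Tree

**Proof of Theorem 3.**

*All nodes are accurate.* Each expansion costs at least $2$, so there are at most $\Lambda+2\le\Lambda^2$ SGD runs. Consider the event that the $n$-th run takes place, has an accurate parent, and produces an inaccurate child. By Corollary 2, it has probability at most $\Lambda^{-8}$. With probability at least $1-\Lambda^{-6}$ none of these events occurs, and then every node is accurate. We work on this event. By Assumption 3, every node $v$ of height $h$ satisfies
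$$|F^{(te)}(\hat w_v)-G(\alpha_v)|\le\varepsilon_h. \tag{6}$$

*Expanded nodes are nearly optimal.* At every stage, the cell of some leaf $v^*$ contains $\alpha^*$. If that leaf has height $j$, then (6) and Corollary 1 give $b_{v^*}\le G(\alpha_{v^*})-\varepsilon_j\le G^*$. So the selected leaf $v$, of height $h$, has $b_v\le G^*$. By (6),
$$G(\alpha_v)\le b_v+3\varepsilon_h\le G^*+3\varepsilon_h. \tag{7}$$
The root also satisfies $G(\alpha_v)\le G^*+3\varepsilon_0$, by Corollary 1.

*The tree is deep.* Let $H$ be the final height. Only nodes of height $j\le H-1$ were expanded, and by (4) and (7) at most $C\rho_2^{-dj}$ at each such height. The algorithm stops only when its cost exceeds $\Lambda$, so
$$\Lambda<\sum_{j=0}^{H-1}2C\lambda(j)\rho_2^{-dj}. \tag{8}$$
The minimality of $h'$ gives $H\ge h'+1=h(\Lambda)$.

*The output is good.* The returned mixture lies in the cell of an expanded node of height $H-1$. By (7), Corollary 1 and $\rho_2\ge\sqrt3/2$,
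$$R(\Lambda)\le3\varepsilon_{H-1}+\tfrac12\varepsilon_H\le\big(2\sqrt3+\tfrac12\big)\varepsilon_H\le4\nu_2\rho_2^{h(\Lambda)}.\qquad∎$$

**Remark (indexing of the cost).** We charge $2\lambda(h)$ for an expansion at height $h$, in agreement with the training subroutine and the height argument of [1]. The counter in the main loop of [1] is printed with $2\lambda(h+1)$. Under that convention, (8) holds with upper limit $H$. This gives $H\ge h'$, and so still yields the regret bound $4\nu_2\rho_2^{h'}$ stated there.

## Appendix D. Comparison with the Original Constants

This appendix checks that our statements contain those of [1]. It is not used in the proofs above.

Write $N=T+E\ge E+1$. For an integer $k\ge0$, the bound of [1] on $\|w_T-w^*\|^2$ is a nonnegative diameter term plus
$$B_k=\frac{\max\{Ed_0^2,\,8\mathcal G/\mu^2\}}{N}+Q_k,\qquad Q_k=\frac{\sqrt{32\,\ell\,\hat C(k)}}{\mu N^{1-2^{-k-1}}}.$$
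It is asserted with failure probability $T\Lambda^{-8}$ and with $\hat C(k)=O_k(\ell)$. The budget rule of [1] requires this bound to be at most $r_{h+1}^2$ when $d_0^2=4r_h^2$.

**Proposition 1.** Suppose that
$$\text{(a)}\ \ \hat C(k)\ge\frac{2048\,\mathcal G^2\ell}{\mu^2},\qquad\text{(b)}\ \ \hat C(k)\ge\frac{128\,\beta^2E^2d_0^4}{(E+1)^{1+2^{-k}}}.$$
Then the right side of (2) is at most $B_k$, and the budget rule of [1] implies (3).

*Proof.* Condition (a) gives $Q_k\ge256\,\mathcal G\ell/(\mu^2N)$. Condition (b) gives
$$Q_k^2\ge\frac{E^3d_0^4}{(E+1)N^2}\ge\Big(\frac EN\Big)^4d_0^4.$$
So the right side of (2) is at most $(E/N)^2d_0^2+\frac12Q_k+\frac12Q_k\le B_k$.

Now suppose $B_k\le r_{h+1}^2$ with $d_0^2=4r_h^2$. The first term of $B_k$ forces $N\ge4E$, and the second forces $N\ge256\,\mathcal G\ell/(\mu^2r_{h+1}^2)$. This gives (3), whether the step count $T$ is labelled $\lambda(h)$ or $\lambda(h+1)$. ∎

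**The stated order, for every $k$.** The choice $\hat C(k)=2048\,\mathcal G^2\ell/\mu^2+128\beta^2Ed_0^4$ is $O(\ell)$ and satisfies (a) and (b) for all $k$.

**The explicit constant for $k=0$.** This is the case used for the explicit budgets and rates in [1]. There, $\hat C(0)\ge\ell\max\{a^2,b^2\}$, where
$$a=\frac{32\sqrt2\,\mathcal G}\mu+\frac2E,\qquad b=\frac{64\beta^2c_1^2}{(E+1)\ell},$$
and $c_1\ge Ed_0^2$ is a constant defined in [1]. Thus $\hat C(0)\ge\ell a^2$ gives (a), and $\hat C(0)\ge\ell ab$ gives (b).

**The explicit constants for $k\ge1$.** The appendix of [1] defines these recursively, as sums of nonnegative terms. One term is $2^k\cdot64\beta^2c_1^2/(E+1)^{1+2^{-k}}$, which gives (b). Another term, as produced by the substitution made there, is
$$2^k\cdot\frac{32\sqrt2\,\mathcal G}{\mu}\cdot\sqrt\ell\cdot\sqrt{\hat C(k-1)},$$
which gives (a) by induction on $k$. The printed formula has $1/\mu$ in place of $\sqrt\ell$, and our comparison is with the corrected term.

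A correction is necessary, because the SGD bound is false with the recursion as printed. Take $f(w;z)=\frac\mu2(w-z)^2$ with $z$ uniform on $\{\pm1\}$, and let $w_0=0$, $\mu=\ell$ and $T=\lfloor\ell\rfloor$. Then $w^*=0$, and the iterates stay in $[-1,1]$. The printed formulas give $\hat C(0)=O(\ell^3)$ and $\hat C(1)=O(\ell^{3/2})$, so the bound for $k=1$ is $O(\ell^{-1/2})$. However, all samples equal $1$ with probability $2^{-T}$, which exceeds $Te^{-\ell}$ for large $\ell$. On that event $w_T\ge1-e^{-2T/N}$, which tends to $1-e^{-2/4097}>0$.
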